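# Limits of Decay Estimates for Homogeneous Positive Systems of Degree One With Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feyzmahdavian, Charalambous, and Johansson gave exponential upper bounds for monotone homogeneous systems of degree one with bounded delays. This paper determines how far those bounds can be improved for nonnegative solutions. For stable continuous-time systems with $n$ states and vector fields that are $C^2$ away from the origin, we show that the worst-case response of state $i$ eventually lies between constant multiples of $t^{-1}e^{-\eta_i t}$ and $t^{n-1}e^{-\eta_i t}$, where $\eta_i$ is given by static inequalities. Both powers of $t$ are attained, and no polynomial lower factor is valid for all $C^1$ fields. Even for $C^1$ fields, every rate except the slowest is the decay rate of a linear system. For discrete-time systems with $\alpha$-Hölder maps and best certified factor $\gamma\in(0,1)$, the sharp bound has order $k^p\gamma^k$ with $p=\alpha^{-1}+\dots+\alpha^{-(n-1)}$. Continuity alone allows any subexponential factor. Finally, consider all discrete-time systems with a given concave modulus of continuity $\omega$. Exponential decay of a single state is insensitive to delays throughout this class if and only if $\omega(r)=r^{1-o(1)}$. The same threshold decides whether every state of a stable system has a decay rate under constant delays.

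## I. Introduction

Positive systems describe quantities that cannot become negative, such as concentrations, populations, and transmit powers [2]. Their stability tolerates delays unusually well. This is known for linear systems with bounded time-varying delays [3] and for homogeneous cooperative systems with constant delays [4].

Feyzmahdavian, Charalambous, and Johansson [1] treated homogeneous systems of degree one with time-varying delays, in continuous and discrete time. They showed that a suitable weight vector certifies exponential decay of a weighted maximum norm. For linear systems, they optimized the certified rate by convex programming. Later work covers other degrees of homogeneity and unbounded delays [5], [6].

The nonlinear Collatz–Wielandt theorem [7] implies that the supremum of the rates certified in [1] is the true exponent of the norm. Two questions remain. First, the supremum need not be attained, so what bound holds at the best rate? Second, does each state have its own rate, and is the decay of one state still insensitive to delays?

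Existing answers rely largely on algebraic structure. Polynomial correction factors are classical for nonnegative matrices [8] and for dynamic programming over finitely many such matrices [9]. For a general homogeneous order-preserving map, some coordinate realizes the growth rate of the norm [10]. However, other coordinates may have no rate, already in dimension three [11]. Rates do exist for maps definable in an o-minimal structure [12], including the operators of finite entropy games [13].

We show that the answers are governed by regularity up to the boundary of the orthant. This is where the two halves of [1] differ: the continuous-time fields are differentiable away from the origin, while the discrete-time maps are only continuous. Our contributions are as follows.

**1)** For stable continuous-time systems in the class of [1], we find the exact worst-case rate of each state and the sharp polynomial factor in its upper bound.

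**2)** We show that all these rates, except the slowest, belong to a linear system.

**3)** For $C^2$ fields, we prove a lower bound that loses only a factor $1/t$. Examples show that this factor is optimal and that $C^1$ is not enough.

**4)** For stable discrete-time systems with Hölder maps and a nonzero best factor, we find the sharp power of $k$ at that factor. It grows exponentially with $n$ for every Hölder exponent below one.

**5)** We identify exactly the moduli of continuity for which the discrete-time theory extends to individual states, and give three-state counterexamples for all other moduli.

Section II collects the background. Sections III and IV state the continuous- and discrete-time results. Section V gives the continuous-time examples, and Section VI concludes. The proofs are in the Appendix.

## II. Notation and Preliminaries

Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. For $I\subseteq\{1,\dots,n\}$, the vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The support of $x$ is the set of indices of its nonzero entries. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and $\pi(A)$ is the largest real part of an eigenvalue of $A$. All initial conditions are nonnegative, and $\|\varphi\|$ is the maximum norm of $\varphi$ over the initial interval.

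A map $h$ is *homogeneous* if $h(\lambda x)=\lambda h(x)$ for $\lambda\ge0$. It is *order-preserving* if $x\ge y\ge0$ implies $h(x)\ge h(y)$. It is *cooperative* if its Jacobian is Metzler on $\mathbb R^n_+\setminus\{0\}$. Continuous cooperative fields [15, Ch. 3, Remark 1.1] and order-preserving maps both satisfy

$$x\ge y\ge 0,\quad x_j=y_j\quad\Longrightarrow\quad h_j(x)\ge h_j(y). \tag{1}$$

**Definition 1.** For a homogeneous map $h$, let $S[h]$ be the union of the supports of all $w\ge0$ with $h(w)\ge0$.

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. A map $h$ *has modulus* $\omega$, with constant $L>0$, if $\|h(x)-h(y)\|\le L\,\omega(\|x-y\|)$ for all $x,y\in[0,1]^n$.

By concavity, $\omega(r)/r$ is nonincreasing and $\omega(r)\ge r$. We also use the Collatz–Wielandt theorem in the following form.

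**Proposition 1** ([7, Cor. 5.4.2 and Thm. 5.6.1]). *Let $h:\mathbb R^n_+\to\mathbb R^n$ be continuous and homogeneous, and let $x\mapsto h(x)+\lambda x$ be order-preserving for some $\lambda>0$. There is $v>0$ with $h(v)<0$ if and only if $S[h]=\emptyset$.*

## III. Continuous-Time Case

Consider

$$\dot x(t)=f(x(t))+g(x(t-\tau(t))),\quad t\ge0,\qquad x=\varphi\ \text{ on }[-\tau_{\max},0], \tag{2}$$

where $\varphi$ and $\tau$ are continuous and $0\le\tau(t)\le\tau_{\max}$. We adopt the hypotheses of [1], together with its necessary and sufficient stability condition.

**Assumption 1.** The fields $f$ and $g$ are homogeneous, continuous on $\mathbb R^n$, and $C^1$ on $\mathbb R^n\setminus\{0\}$. The field $f$ is cooperative, $g$ is order-preserving, and $f(v)+g(v)<0$ for some $v>0$.

The fields are then globally Lipschitz [4, Lemma 2.1], and solutions are unique, global, and nonnegative [1]. For $\eta\ge0$, put

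$$h^\eta(w)=f(w)+e^{\eta\tau_{\max}}g(w)+\eta w .$$

This map satisfies (1), and on the orthant it is nondecreasing in $\eta$. Define

$$\eta_i^\star=\inf\{\eta\ge0:\ i\in S[h^\eta]\},\qquad \eta^\star=\min_i\eta_i^\star .$$

These numbers are finite because $h^\eta(\mathbf 1)\ge0$ for large $\eta$.

Theorem 1 of [1] certifies the rate $\eta>0$ whenever $h^\eta(v)<0$ for some $v>0$. Proposition 1 applies to $h^\eta$, with $\lambda$ a Lipschitz constant. Hence $\eta^\star$ is positive and is the supremum of the certified rates. The first theorem reaches this supremum and treats each state separately.

**Theorem 1.** *Suppose Assumption 1 holds, and let $m_i$ be the number of indices $j$ with $\eta_j^\star=\eta_i^\star$.*

*(a) There is a constant $C$, depending only on $f,g,\tau_{\max}$, such that every solution satisfies*

$$x_i(t)\le C\|\varphi\|(1+t)^{m_i-1}e^{-\eta_i^\star t},\qquad t\ge0 .$$

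*(b) If $\tau\equiv\tau_{\max}$ and $\varphi>0$, then $t^{-1}\log x_i(t)\to-\eta_i^\star$ for every $i$.*

*Proof:* See Appendix B. ∎

One might expect the faster rates to be as nonlinear as the slowest one. Differentiability on the boundary of the orthant rules this out.

**Theorem 2.** *Suppose Assumption 1 holds. Let $I=\{i:\eta_i^\star=\eta^\star\}$, and suppose its complement $J$ is nonempty.*

*(a) The $J\times J$ blocks $A$ and $B$ of the Jacobians of $f$ and $g$ are the same at all nonzero $x\ge0$ supported in $I$. The matrix $A$ is Metzler and $B$ is nonnegative.*

*(b) Draw an arc $l\to l'$ between distinct indices of $J$ when $a_{l'l}+b_{l'l}>0$. For $j\in J$, let $A_j,B_j$ be the principal submatrices on the set $R_j$ consisting of $j$ and all indices with a path to $j$. Then $\eta_j^\star$ is the unique real root of*

$$\pi\big(A_j+e^{\eta\tau_{\max}}B_j\big)+\eta=0. \tag{3}$$

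*Proof:* See Appendix C. ∎

**Remark 1.** The root of (3) is the optimal value of the convex program of [1] for the linear system with matrices $A_j,B_j$. Once $I$ is known, that program therefore gives every rate of the nonlinear system except $\eta^\star$.

We now limit how much faster than $e^{-\eta_i^\star t}$ a state can decay.

**Theorem 3.** *Suppose Assumption 1 holds and $f,g$ are $C^2$ on $\mathbb R^n\setminus\{0\}$. If $\tau\equiv\tau_{\max}$ and $\varphi>0$, there is $c>0$ such that*

$$x_i(t)\ge c\,(1+t)^{-1}e^{-\eta_i^\star t},\qquad t\ge0,\quad i=1,\dots,n .$$

*The factor $(1+t)^{-1}$ can be omitted whenever $\eta_i^\star>\eta^\star$.*

*Proof:* See Appendix D. ∎

**Remark 2.** For $C^2$ fields, Theorems 1 and 3 locate the supremum of $x_i(t)$, over all admissible delays and all $\|\varphi\|\le1$, up to a factor of order $(1+t)^{m_i}$. No method of analysis can improve Theorem 1(a) by more than this factor for any such system.

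## IV. Discrete-Time Case

Next consider

$$x(k+1)=f(x(k))+g(x(k-d(k))),\quad k\ge0,\qquad x=\varphi\ \text{ on }\{-d_{\max},\dots,0\}, \tag{4}$$

with integer delays $0\le d(k)\le d_{\max}$.

**Assumption 2.** The maps $f,g:\mathbb R^n_+\to\mathbb R^n_+$ are continuous, homogeneous, and order-preserving.

These are the hypotheses of [1], since the maps extend to $\mathbb R^n$ by taking absolute values of their arguments. We say that (4) has modulus $\omega$ if $f$ and $g$ do. For $\gamma>0$, put

$$h^\gamma(w)=f(w)+\gamma^{-d_{\max}}g(w)-\gamma w,$$

$$\gamma_i^\star=\sup\{\gamma>0:\ i\in S[h^\gamma]\},\qquad\gamma^\star=\max_i\gamma_i^\star,$$

with $\sup\emptyset=0$.

By Proposition 1, the stability condition of [1], that $f(v)+g(v)<v$ for some $v>0$, is equivalent to $\gamma^\star<1$. We call such a system *stable*. In that case $\gamma^\star$ is the infimum of the factors certified by [1, Thm. 4].

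**Theorem 4.** *Let $n\ge2$, $0<\alpha\le1$, and $p=\alpha^{-1}+\alpha^{-2}+\dots+\alpha^{-(n-1)}$.*

*(a) Suppose Assumption 2 holds, (4) has modulus $r^\alpha$, and $0<\gamma^\star<1$. There is $C$, depending only on $f,g,\alpha,d_{\max}$, such that every solution satisfies*

$$\|x(k)\|\le C\|\varphi\|(1+k)^p(\gamma^\star)^k .$$

*(b) For every $d_{\max}$ and every $\gamma\in(0,1)$, some such system has $\gamma^\star=\gamma$ and, for $d\equiv d_{\max}$ and $\varphi\equiv\mathbf 1$,*

$$\|x(k)\|\ge c\,(1+k)^p\gamma^k\qquad\text{with }c>0 .$$

*(c) Let $\theta(k)>0$ satisfy $\theta(k)^{1/k}\to1$. For every $d_{\max}$ and $\gamma\in(0,1)$, there is a two-state system satisfying Assumption 2 with $\gamma^\star=\gamma$ such that, for $d\equiv d_{\max}$ and $\varphi\equiv\mathbf 1$, we have $\|x(k)\|\ge\theta(k)\gamma^k$ for all large $k$.*

*Proof:* See Appendix E. ∎

**Remark 3.** The exponent is $n-1$ for Lipschitz maps and $2^n-2$ for $\alpha=1/2$. It does not depend on $d_{\max}$, although the delayed system has $n(d_{\max}+1)$ state variables. By (c), Assumption 2 alone admits no universal subexponential correction.

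**Remark 4.** Part (b) is also a lower bound on the weights used in [1]. If $v$ certifies the factor $(1+\varepsilon)\gamma<1$ for that system, then $\|x(k)\|\le(\max_iv_i/\min_iv_i)(1+\varepsilon)^k\gamma^k$. Taking $k=\lfloor1/\varepsilon\rfloor$ gives $\max_iv_i/\min_iv_i\ge c\,e^{-1}\varepsilon^{-p}$.

The last theorem concerns individual states. We say that $x_i$ *decays exponentially* if $\limsup_k x_i(k)^{1/k}<1$ for every initial condition.

**Theorem 5.** *For a modulus $\omega$, the following are equivalent. In (b) and (c), systems of every dimension satisfying Assumption 2 are considered.*

*(a) $\log\omega(r)/\log r\to1$ as $r\downarrow0$.*

*(b) For every stable system with modulus $\omega$, with $d\equiv d_{\max}$ and $\varphi>0$, the limit of $x_i(k)^{1/k}$ exists for every $i$.*

*(c) For every system with modulus $\omega$, stable or not, a state that decays exponentially without delay does so under every bounded delay.*

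*When (a) holds, the limit in (b) is $\gamma_i^\star$. When (a) fails, (b) and (c) both fail for $n=3$. In the counterexample to (c), a state decays exponentially without delay, but has an unbounded trajectory for every constant delay $d\ge1$.*

*Proof:* See Appendix F. ∎

**Remark 5.** Condition (a) holds for $\omega(r)=r\log(e/r)$ and fails for $r^\alpha$ with any $\alpha<1$. The counterexample to (c) has another state that grows, as it must by [1, Thm. 4]. The counterexample to (b) follows the idea of [11]: a third coordinate oscillates between two coordinates that separate exponentially. Here the construction is fitted to any modulus violating (a).

## V. Illustrative Examples

Fix $\eta>0$ and $\tau\equiv\tau_{\max}$. In each example,

$$\dot x_1(t)=-(\eta+e^{\eta\tau_{\max}})x_1(t)+x_1(t-\tau_{\max}),\qquad\varphi_1(t)=e^{-\eta t},$$

so $x_1(t)=e^{-\eta t}$. The other initial values equal $1$. Each example satisfies Assumption 1. By Theorem 1(b), the computed solutions show that all its rates equal $\eta$.

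### A. The Upper Factor Is Attained

Add the classical chain $\dot x_j=-\eta x_j+x_{j-1}$ for $j=2,\dots,n$. Then $e^{\eta t}x_n(t)$ is a polynomial of degree $n-1$. The exponent in Theorem 1(a) therefore cannot be lowered.

### B. The Lower Factor Is Attained

Let $n=2$, write $|x|=\sqrt{x_1^2+x_2^2}$, and add

$$\dot x_2=-\eta x_2-x_2^2/|x| .$$

This field is smooth away from the origin. It is cooperative because $x_2^2/|x|$ is nonincreasing in $x_1\ge0$. The function $y=e^{\eta t}x_2$ solves $\dot y=-y^2/\sqrt{1+y^2}$. Hence $y\to0$ and $(1/y)'\to1$, so

$$x_2(t)\sim t^{-1}e^{-\eta t}.$$

Theorem 3 is thus sharp.

### C. One Derivative Is Not Enough

Let $q(u)=u/\log(e/|u|)$ and $q(0)=0$. This function is $C^1$ on $(-e,e)$. Replace the second equation by

$$\dot x_2=-\eta x_2-|x|\,q(x_2/|x|).$$

The field is $C^1$ away from the origin. It is cooperative because $x_2/\log(e|x|/x_2)$ is nonincreasing in $x_1\ge0$. Again $y=e^{\eta t}x_2$ decreases to zero, and $\ell=\log(1/y)$ satisfies $\dot\ell=1/(1+\ell+\tfrac12\log(1+y^2))$. Thus $\ell\dot\ell\to1$ and

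$$x_2(t)=\exp\big(-\eta t-(1+o(1))\sqrt{2t}\big).$$

No polynomial lower factor holds under Assumption 1 alone.

## VI. Conclusions

For stable continuous-time systems, the estimates of [1] can be refined to an exact worst-case rate for each state. For $C^2$ fields, the remaining uncertainty is a factor between $t^{-1}$ and $t^{n-1}$, and both ends occur. In discrete time, continuity alone allows no such refinement. Hölder regularity fixes the sharp polynomial factor for the norm, while results for individual states require a modulus $r^{1-o(1)}$. Our lower bounds use the largest constant delay and positive initial data. We have not optimized the multiplicative constants.

## Appendix

### A. Auxiliary Lemmas

The first lemma is a standard comparison argument (cf. [15, Ch. 5]). Call a continuous nonnegative function $z$ a *subsolution in coordinate $j$* if $z_j$ is $C^1$ for $t\ge0$ and $\dot z_j(t)\le f_j(z(t))+g_j(z(t-\tau(t)))$. Supersolutions satisfy the reverse inequality.

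**Lemma 1.** *Under Assumption 1, let $y,z:[-\tau_{\max},T]\to\mathbb R^n_+$ be continuous, with $y\le z$ on $[-\tau_{\max},0]$. Suppose that for each $j$, either $y_j\le z_j$ throughout, or $y$ is a subsolution and $z$ a supersolution in coordinate $j$. Then $y\le z$ on $[0,T]$.*

*Proof:* Let $L>0$ be a Lipschitz constant of $f$ and $g$, and let $\delta>0$. Suppose $t>0$ is the first time at which $y_j=z_j+\delta e^{3Lt}$ for some $j$. This $j$ must be of the second kind. Property (1) and the monotonicity of $g$ give $\dot y_j(t)\le\dot z_j(t)+2L\delta e^{3Lt}$. But first contact requires $\dot y_j(t)\ge\dot z_j(t)+3L\delta e^{3Lt}$, a contradiction. Now let $\delta\downarrow0$. ∎

In the next two lemmas, $h:\mathbb R^n_+\to\mathbb R^n$ is continuous and homogeneous, satisfies (1), and $S=S[h]$. Note that (1) gives $h_j(x)\ge0$ whenever $x\ge0$ and $x_j=0$. Sending a group of coordinates to infinity, as we do below, is also the device behind the auxiliary maps of [14].

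**Lemma 2.**

*(i) Some $w\ge0$ with support exactly $S$ satisfies $h(w)\ge0$.*

*(ii) If $s\ge0$ and $y\ge0$ is nonzero and vanishes on $S$, then $h_j(s\mathbf 1_S+y)<0$ for some $j$ in the support of $y$.*

*(iii) If $j\notin S$ and $x\ge0$ is supported in $S$, then $h_j(x)=0$.*

*Proof:* By (1), the set $\{w\ge0:h(w)\ge0\}$ is closed under componentwise maxima. This gives (i).

Suppose (ii) fails, and scale $w$ so that $w\ge s\mathbf 1_S$. By (1), $h_j(w+y)\ge h_j(w)\ge0$ on $S$, and $h_j(w+y)\ge h_j(s\mathbf 1_S+y)\ge0$ on the support of $y$. The remaining coordinates of $w+y$ vanish, so $h(w+y)\ge0$. This contradicts the definition of $S$.

For (iii), apply (ii) with $y=\delta\mathbf 1_{\{j\}}$ and $s=\|x\|$, and let $\delta\downarrow0$. We obtain $0\le h_j(x)\le h_j(s\mathbf 1_S)\le0$. ∎

Fixed-point constructions of weight vectors are well known (see, e.g., [16]). What we need is a bound on their size.

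**Lemma 3.** *Let $h$ have modulus $\omega$ with constant $L$. Let $0<\varepsilon\le L$, let $s\ge0$, and let $M$ be a set of $m\ge1$ indices disjoint from $S$. In each case below, there is a vector $v$ supported on $M$ with*

$$1\le v_j\le\Lambda,\qquad h_j(s\mathbf 1_S+v)\le\varepsilon v_j\qquad(j\in M).$$

*(a) $\omega(r)=r$ and $\Lambda=(L/\varepsilon)^{m-1}$, for any $s$.*

*(b) $\omega(r)=r^\alpha$, $s=0$, $m=n$, and $\Lambda=(L/\varepsilon)^p$, with $p$ as in Theorem 4.*

*(c) $s>1$ and $\Lambda=\big(Ls\,\omega(1/s)/\varepsilon\big)^{n-1}<s$.*

*Proof:* Choose $R>\Lambda$, taking $R=s$ in case (c). On the box $[1,R]^M$, consider the map whose $j$th coordinate is $v_j+h_j(s\mathbf 1_S+v)-\varepsilon v_j$, truncated to $[1,R]$. By Brouwer's theorem it has a fixed point $v$. At this point,

$$h_j(s\mathbf 1_S+v)\ge\varepsilon v_j\ \text{ if }v_j>1,\qquad h_j(s\mathbf 1_S+v)\le\varepsilon v_j\ \text{ if }v_j<R. \tag{5}$$

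It suffices to prove $\|v\|\le\Lambda$.

Order the entries as $v_{(1)}\ge\dots\ge v_{(m)}$. Lemma 2(ii) and (5) show that $v_{(m)}=1$. With $\rho=\max\{s,v_{(1)}\}$, we claim that

$$\varepsilon v_{(l)}\le L\rho\,\omega\big(v_{(l+1)}/\rho\big),\qquad 1\le l<m. \tag{6}$$

If $v_{(l)}=1$, this follows from $\omega(r)\ge r$ and $\varepsilon\le L$. Otherwise, let $y$ retain the $l$ largest entries of $v$ and set the others to zero. By Lemma 2(ii), some retained index $j$ has $h_j(s\mathbf 1_S+y)<0$. By (5), $h_j(s\mathbf 1_S+v)\ge\varepsilon v_{(l)}$. The two arguments lie in $[0,\rho]^n$ and are at distance $v_{(l+1)}$. Homogeneity and the modulus give (6).

In case (a), (6) reads $v_{(l)}\le(L/\varepsilon)v_{(l+1)}$.

In case (b), put $u_l=v_{(l)}/v_{(1)}$. Then $u_1=1$ and $u_{l+1}\ge(\varepsilon u_l/L)^{1/\alpha}$. Hence $1/v_{(1)}=u_n\ge(\varepsilon/L)^p$.

In case (c), $\rho=s$, and concavity gives $\omega(v_{(l+1)}/s)\le v_{(l+1)}\omega(1/s)$. Consecutive ratios are therefore at most $Ls\,\omega(1/s)/\varepsilon$, a number that is at least $1$.

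In each case, $v_{(1)}\le\Lambda$. ∎

### B. Proof of Theorem 1

*(a)* We may assume $\varphi\ne0$. We use induction over the distinct rates, starting with the fastest. Fix a rate $\bar\eta$. Let $I$, $M$, and $J$ be the sets of indices whose rates are smaller than, equal to, and larger than $\bar\eta$, respectively. Assume that (a) holds on $J$, which is empty at the first step.

Let $L$ be a common Lipschitz constant of $f$, $g$, and $h^\eta$ for $0\le\eta\le\bar\eta$. Choose $0<\varepsilon_0\le\min\{L,\bar\eta/2\}$ such that no rate lies in $[\bar\eta-\varepsilon_0,\bar\eta)$. Fix $T>0$, and set

$$\varepsilon=\varepsilon_0/(1+T),\qquad\eta=\bar\eta-2\varepsilon\ge0 .$$

Then $S[h^{\bar\eta-\varepsilon}]=I$.

Choose $s\ge1$ so large that $x_j(t)\le s\|\varphi\|e^{-\eta t}$ for $j\in I$ and $t\in[0,T]$. Apply Lemma 3(a) to $h^{\bar\eta-\varepsilon}$ and $M$, and put $u=s\mathbf 1_I+v$. Since $h^\eta(u)\le h^{\bar\eta-\varepsilon}(u)-\varepsilon u$, we have

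$$h_j^\eta(u)\le0,\qquad1\le u_j\le(L/\varepsilon)^{|M|-1}\qquad(j\in M).$$

The bound on $u_j$ does not depend on $s$.

Define $c(t)=\|\varphi\|$ for $t\le0$, and for $t\ge0$ define

$$c(t)=\|\varphi\|+L\int_0^te^{\eta\sigma}\big(\|x_J(\sigma)\|+\|x_J(\sigma-\tau(\sigma))\|\big)\,d\sigma .$$

The rates on $J$ exceed $\bar\eta$. By the induction hypothesis, $c(t)\le C'\|\varphi\|$ with $C'$ independent of $T$, $\varphi$, and $\tau(\cdot)$.

Let $z(t)=c(t)e^{-\eta t}u+x_J(t)$. Then $x\le z$ on the initial interval, and $x_j\le z_j$ on $[0,T]$ for $j\notin M$. Since $c$ is nondecreasing and $g(u)\ge0$, for $j\in M$ we have

$$\begin{aligned}
f_j(z(t))+g_j(z(t-\tau(t)))&\le c(t)e^{-\eta t}\big(f_j(u)+e^{\eta\tau_{\max}}g_j(u)\big)+\dot c(t)e^{-\eta t}\\
&\le\big(\dot c(t)-\eta c(t)\big)e^{-\eta t}u_j=\dot z_j(t).
\end{aligned}$$

Lemma 1 now gives, for $j\in M$,

$$x_j(T)\le C'e^{2\varepsilon_0}\|\varphi\|\big(L(1+T)/\varepsilon_0\big)^{|M|-1}e^{-\bar\eta T}.$$

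*(b)* For $\eta>\eta_i^\star$, choose $w\ge0$ with $w_i>0$ and $h^\eta(w)\ge0$. For the constant delay, $\delta e^{-\eta t}w$ is a subsolution in every coordinate. It lies below $\varphi$ on the initial interval when $\delta>0$ is small. Lemma 1 gives $\liminf t^{-1}\log x_i(t)\ge-\eta$. Let $\eta\downarrow\eta_i^\star$ and combine this with (a). ∎

### C. Proof of Theorem 2

We prove both conclusions with $I$ replaced by any nonempty proper set $S=S[h^{\eta_0}]$, and with $J$ its complement. The theorem is the case in which $\eta_0$ is slightly larger than $\eta^\star$. Write $\tau=\tau_{\max}$, and take $w$ from Lemma 2(i) for $h^{\eta_0}$.

*(a)* Let $j\in J$, and let $x\ge0$ be supported in $S$. Both $f_j(x)$ and $g_j(x)$ are nonnegative. By Lemma 2(iii), both vanish. Hence, for $x\ne0$ and $y\ge0$ supported in $J$, homogeneity gives

$$\nabla f_j(x)\cdot y=\lim_{s\to\infty}f_j(sx+y). \tag{7}$$

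By (1), $f_j(sx+y)$ is nondecreasing in $s$ and in $x$. Any two nonnegative vectors with support exactly $S$ are bounded by multiples of each other, so they give the same limit in (7). Continuity of the Jacobian extends this to every nonzero $x\ge0$ supported in $S$. The same argument applies to $g$.

This defines $A$ and $B$, which we apply to vectors supported in $J$. Monotonicity in $s$ also shows that

$$f_j(x+y)\le(Ay)_j,\qquad0\le g_j(x+y)\le(By)_j. \tag{8}$$

Cooperativity makes $A$ Metzler, and (8) gives $B\ge0$.

*(b)* We use the following Perron–Frobenius facts for a Metzler matrix $N$ [2]. The number $\pi(N)$ is continuous and nondecreasing in the entries, and it is an eigenvalue with a nonnegative eigenvector. Also, $N\xi\ge0$ for a nonzero $\xi\ge0$ implies $\pi(N)\ge0$. In particular, the left side of (3) increases strictly from $-\infty$ to $\infty$. Call its root $\mu$.

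Suppose $h^\eta(y)\ge0$ for some $y\ge0$ with $y_j>0$. By (8), $(A+e^{\eta\tau}B+\eta\,\mathrm{Id})y_J\ge0$. The rows in $R_j$ involve only columns in $R_j$, so $\pi(A_j+e^{\eta\tau}B_j)+\eta\ge0$. Thus $\eta\ge\mu$, which proves $\eta_j^\star\ge\mu$.

Conversely, take a nonnegative eigenvector $\xi$ of $A_j+e^{\mu\tau}B_j$ for the eigenvalue $-\mu$, and extend it by zero. Then

$$\big((A+e^{\mu\tau}B)\xi\big)_l=-\mu\xi_l\qquad(l\in R_j). \tag{9}$$

By (9), positivity of the entries of $\xi$ propagates along arcs within $R_j$. Hence $\xi_j>0$.

Let $\eta>\mu$ and $\eta\ge\eta_0$. For $l$ in the support of $\xi$, (7) and (9) give

$$\lim_{s\to\infty}h_l^\eta(sw+\xi)\ge(\eta-\mu)\xi_l>0 .$$

All other coordinates of $h^\eta(sw+\xi)$ are nonnegative by (1). Therefore $j\in S[h^\eta]$. Since $j\notin S[h^{\eta_0}]$, we must have $\mu\ge\eta_0$. Letting $\eta\downarrow\mu$ gives $\eta_j^\star\le\mu$. ∎

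### D. Proof of Theorem 3

Write $\tau=\tau_{\max}$ and $S=S[h^{\eta^\star}]$. This set is nonempty. Indeed, for $\eta>\eta^\star$ there are nonnegative unit vectors with $h^\eta(w)\ge0$, and we may take a limit point as $\eta\downarrow\eta^\star$.

Take $w$ from Lemma 2(i) for $h^{\eta^\star}$. For $i\in S$, small multiples of the subsolution $e^{-\eta^\star t}w$ prove the claim, with no polynomial factor.

Let $i\notin S$. Apply Appendix C with $\eta_0=\eta^\star$ and $j=i$. It gives matrices $A,B$ and a vector $\xi\ge0$ that vanishes on $S$, has $\xi_i>0$, and satisfies (9) with $\mu=\eta_i^\star$. The segment $w+\theta\xi$, $0\le\theta\le1$, avoids the origin. By Taylor's theorem, there is $\kappa>0$ such that, on this segment and for $l\notin S$,

$$f_l(w+\theta\xi)\ge\theta(A\xi)_l-\kappa\theta^2,\qquad g_l(w+\theta\xi)\ge\theta(B\xi)_l-\kappa\theta^2. \tag{10}$$

Put $\nu=\mu-\eta^\star\ge0$. For $t\ge-\tau$, define

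$$z(t)=e^{-\eta^\star t}\big(w+b(t)e^{-\nu t}\xi\big),\qquad
b(t)=\begin{cases}\delta/(1+\tau+t),&\nu=0,\\ \delta(1+e^{-\nu t}),&\nu>0.\end{cases}$$

For small $\delta>0$, we have $b(t)e^{-\nu t}\le1$ throughout. Outside the support of $\xi$, the function $z$ is a subsolution by (1) and $h^{\eta^\star}(w)\ge0$.

Let $l$ be in the support of $\xi$. Since $b$ is decreasing and $B\xi\ge0$, (9) and (10) give

$$f_l(z(t))+g_l(z(t-\tau))\ge e^{-\mu t}\big(-\mu b(t)\xi_l-\kappa'b(t-\tau)^2e^{-\nu t}\big),$$

where $\kappa'=\kappa(1+e^{(\eta^\star+2\nu)\tau})$. On the other hand, $\dot z_l=e^{-\mu t}(\dot b-\mu b)\xi_l$. Thus $z$ is a subsolution in coordinate $l$ provided that

$$-\dot b(t)\,\xi_l\ge\kappa'b(t-\tau)^2e^{-\nu t},\qquad t\ge0 .$$

For either choice of $b$, the right side divided by the left side is at most a constant times $\delta$, uniformly in $t$. The inequality therefore holds for small $\delta$.

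A small multiple of $z$ lies below $\varphi$ on the initial interval. Lemma 1 gives $x_i(t)\ge c\,b(t)e^{-\mu t}$ for some $c>0$, which proves both assertions. ∎

### E. Proof of Theorem 4

Monotonicity and homogeneity give the following induction step, for $\gamma\le1$ and $u\ge0$:

$$x(l)\le c\gamma^lu\ \text{ for }k-d_{\max}\le l\le k,\quad h_j^\gamma(u)\le0\quad\Longrightarrow\quad x_j(k+1)\le c\gamma^{k+1}u_j. \tag{11}$$

*(a)* Let $L$ be a common Hölder constant of $h^\gamma$ for $\gamma\in[\gamma^\star,1]$. Choose $0<\varepsilon_0\le\min\{L,(1-\gamma^\star)/2\}$. Fix $k$, and put $\varepsilon=\varepsilon_0/(1+k)$ and $\gamma=\gamma^\star+2\varepsilon$.

Since $S[h^{\gamma^\star+\varepsilon}]$ is empty, Lemma 3(b) gives $v$ with $\mathbf 1\le v\le(L/\varepsilon)^p\mathbf 1$ and $h^\gamma(v)\le0$. By (11) and induction,

$$\|x(k)\|\le\|\varphi\|\gamma^k\|v\|\le e^{2\varepsilon_0/\gamma^\star}\|\varphi\|\big(L(1+k)/\varepsilon_0\big)^p(\gamma^\star)^k .$$

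*A construction for (b) and (c).* Write $d=d_{\max}$. Let $Q$ be continuous, homogeneous, and order-preserving, with $Q(\mathbf 1)\ge\mathbf 1$. Suppose that $Q(w)\ge\lambda w$ with $w\ge0$ and $\lambda>1$ forces $w=0$.

Set $f=0$ and $g=\gamma^{d+1}Q$. The inequality $h^{\gamma'}(w)\ge0$ is then equivalent to $Q(w)\ge(\gamma'/\gamma)^{d+1}w$, so $\gamma^\star=\gamma$. For the constant delay $d$ and $\varphi\equiv\mathbf 1$,

$$x(k)=\gamma^{l(d+1)}Q^l(\mathbf 1)\ge\gamma^{k+d}Q^l(\mathbf 1),\qquad l=\lceil k/(d+1)\rceil. \tag{12}$$

*(b)* Take

$$Q_j(x)=x_j+\|x\|^{1-\alpha}x_{j+1}^\alpha\quad(j<n),\qquad Q_n(x)=x_n .$$

On $0\le y\le\rho\le1$, the function $\rho^{1-\alpha}y^\alpha$ is $1$-Lipschitz in $\rho$ and $\alpha$-Hölder in $y$ with constant $1$. Hence $Q$ has modulus $r^\alpha$. If $Q(w)\ge\lambda w$ with $\lambda>1$, then $w_n,w_{n-1},\dots,w_1$ vanish in turn. The construction therefore applies.

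Let $p_j=\sum_{i=j}^{n-1}\alpha^{-i}$, so that $p_1=p$ and $p_n=0$. For $j<n$, we have $1\le p_j\le p$ and

$$p_j-1=(1-\alpha)p_1+\alpha p_{j+1}.$$

Put $D=p2^p$ and $z_j(l)=((l+1)/D)^{p_j}$. Then $z(0)\le\mathbf 1$ and $z_n\equiv1$. For $j<n$, the mean value theorem gives

$$z_j(l+1)-z_j(l)\le\frac{p_j2^{p_j-1}}{D}\Big(\frac{l+1}{D}\Big)^{p_j-1}\le z_1(l)^{1-\alpha}z_{j+1}(l)^\alpha .$$

Thus $z(l+1)\le Q(z(l))$, and by induction $\|Q^l(\mathbf 1)\|\ge((l+1)/D)^p$. Substituting in (12) proves (b).

*(c)* Let $\Theta(l)=\gamma^{-d}\max_{0\le k\le l(d+1)}\theta(k)$. This sequence is nondecreasing and $\Theta(l)^{1/l}\to1$. Choose integers $l_1<l_2<\cdots$ with $\Theta(l)\le(1+1/m)^l$ for $l\ge l_m$. Put $K_m=\Theta(l_{m+1})$ and

$$Q(x)=\Big(x_1+\sup_{m\ge1}\tfrac1m\min\{x_1,K_mx_2\},\ x_2\Big).$$

The terms of the supremum tend to zero uniformly on bounded sets, so $Q$ is continuous. If $Q(w)\ge\lambda w$ with $\lambda>1$, then $w_2=0$, and hence $w_1=0$. The construction again applies.

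The first coordinate of $Q^l(\mathbf 1)$ is nondecreasing. While it is at most $K_m$, each step multiplies it by at least $1+1/m$. It is therefore at least $\min\{(1+1/m)^l,K_m\}$, which is at least $\Theta(l)$ for $l_m\le l\le l_{m+1}$. Now use (12). ∎

### F. Proof of Theorem 5

If $h^\gamma(w)\ge0$, the delay is $d_{\max}$, and $\varphi>0$, then induction gives $x(k)\ge\delta\gamma^kw$ for some $\delta>0$. Under Assumption 2 alone, we therefore have

$$\liminf_k x_i(k)^{1/k}\ge\gamma_i^\star\qquad(d\equiv d_{\max},\ \varphi>0). \tag{13}$$

*Suppose (a) holds.* We first show that, for every admissible delay and initial condition,

$$0<\gamma'<\gamma<1,\quad i\notin S[h^{\gamma'}]\quad\Longrightarrow\quad\limsup_k x_i(k)^{1/k}\le\gamma. \tag{14}$$

Let $S=S[h^{\gamma'}]$, and let $M$ be its complement. The map $h^{\gamma'}$ has modulus $\omega$ with some constant $L$. Put

$$\varepsilon=\min\{L,\gamma-\gamma'\},\qquad\Gamma=\gamma^{-1}\max\{2,\|f(\mathbf 1)\|+\|g(\mathbf 1)\|\}.$$

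Induction gives $\|x(l)\|\le\|\varphi\|(\gamma\Gamma)^l$ for $l\ge0$.

Fix a large $k$ and let $s=\Gamma^k$. By (a), the number $\Lambda=(Ls\,\omega(1/s)/\varepsilon)^{n-1}$ is $s^{o(1)}$ as $k\to\infty$, so $\Lambda<s$. Lemma 3(c) gives $u=s\mathbf 1_S+v\ge\mathbf 1$ with $h_j^\gamma(u)\le0$ and $u_j\le\Lambda$ for $j\in M$.

We claim that $x(l)\le\|\varphi\|\gamma^lu$ for all $l\le k$. This is clear for $l\le0$. On $S$, it holds by the choice of $s$. On $M$, it follows by induction from (11). Hence $x_i(k)\le\|\varphi\|\gamma^ke^{o(k)}$, which proves (14).

For a stable system, $\gamma_i^\star<1$. Thus (13) and (14) prove (b), with limit $\gamma_i^\star$.

For (c), suppose $x_i$ decays exponentially without delay. By (13) with $d_{\max}=0$, there is $\lambda\in(0,1)$ such that $w\ge0$ and $f(w)+g(w)\ge\lambda w$ imply $w_i=0$. Given any $d_{\max}$, put $\gamma'=\lambda^{1/(d_{\max}+1)}$. If $h^{\gamma'}(w)\ge0$, then

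$$f(w)+g(w)\ge(\gamma')^{d_{\max}}f(w)+g(w)\ge\lambda w,$$

so $w_i=0$. Thus $i\notin S[h^{\gamma'}]$, and (14) proves (c).

*Suppose (a) fails.* The ratio in (a) is at most $1$. Hence there are $\beta\in(0,1)$ and numbers $r_m\downarrow0$ in $(0,1)$ with $\omega(r_m)\ge r_m^\beta$. Passing to a subsequence, assume $r_{m+1}\le r_m^{2/\beta}$. Define

$$P(x_1,x_2)=\sup_m\min\{r_m^\beta x_1,\ r_m^{\beta-1}x_2\}.$$

This function is homogeneous and order-preserving. Between two points of $[0,1]^2$ at distance $\delta$, its $m$th term changes by at most

$$\min\{r_m^\beta,\ r_m^{\beta-1}\delta\}\le\omega(r_m)\min\{1,\delta/r_m\}\le\omega(\delta).$$

So $P$ has modulus $\omega$.

Let $\psi(q)=P(1,q)$. Then

$$\psi(q)\le q^\beta,\qquad\psi(r_m)=r_m^\beta,\qquad\psi(r_m^2)\le r_m^{1+\beta}. \tag{15}$$

The first inequality bounds a minimum by a weighted geometric mean. The $m$th term then gives the equality. For the last inequality, terms of index at most $m$ are at most $r_m^{\beta-1}r_m^2$, and later terms are at most $r_{m+1}^\beta\le r_m^2$.

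Moreover, $\psi(q)\le\psi(\kappa q)\le\kappa\psi(q)$ for $\kappa\ge1$. Suppose $q_k/\lambda^k$ stays between two positive constants, where $0<\lambda<1$. Then each sufficiently small $r_m$ or $r_m^2$ is within a fixed factor of some $q_k$. Hence (15) yields

$$\limsup_k\psi(q_k)^{1/k}=\lambda^\beta,\qquad\liminf_k\psi(q_k)^{1/k}\le\lambda^{(1+\beta)/2}<\lambda^\beta. \tag{16}$$

For $a,b>0$, consider the following system, which has modulus $\omega$:

$$x_1(k+1)=ax_1(k),\qquad x_2(k+1)=bx_2(k-d(k)),\qquad x_3(k+1)=P(x_1(k),x_2(k)).$$

For a constant delay $d$ and $\varphi\equiv\mathbf 1$, we have $x_3(k+1)=a^k\psi(q_k)$ with $q_k=b^{\lceil k/(d+1)\rceil}/a^k$. Thus (16) applies with $\lambda=b^{1/(d+1)}/a$ whenever this number is below $1$.

First take $a=1/2$ and $b=4^{-(d+1)}$, so that $\lambda=1/2$. The vector $v=(1,1,2)$ shows that the system is stable. By (16), $x_3(k)^{1/k}$ has no limit, so (b) fails.

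Next take $a=2$ and $b=2^{-3(1-\beta)/(2\beta)}$. By (16),

$$\limsup_k x_3(k)^{1/k}=2^{(1-\beta)\left(1-\frac{3}{2(d+1)}\right)}.$$

For $d=0$, this number is below $1$. Every other delay-free solution is bounded by a multiple of this one, so $x_3$ decays exponentially without delay. For every $d\ge1$, the number exceeds $1$, and $x_3$ is unbounded. Thus (c) fails. ∎
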